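# Technical Note—Polynomial-Time Construction of Concave Minimization Problems with Prescribed Local Minima

Claude

*Autonomous unpublished manuscript*

*Assign a value to every vertex of a polytope, and let $V$ be a set of vertices such that each vertex outside $V$ has a neighbor of smaller value. We show that some strongly concave polynomial takes these values and has exactly $V$ as its set of local minima on the polytope. Our main result is an efficient version. Suppose the polytope is given by integer inequalities, and a Boolean circuit supplies the values and the improving neighbors. Then a straight-line program for such a polynomial, with values correct to within $\varepsilon$, can be computed in time polynomial in the input length and $\log(1/\varepsilon)$, however many vertices there are. Exact values are attained by a $C^r$ function, for any fixed $r\ge 2$, that can be evaluated in polynomial time. For polynomials, we show that exponential degree can be unavoidable and that exact values can require programs of exponential size.*

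---

We consider the problem

$$(P)\qquad \text{minimize}_{x\in\Omega}\ f(x),$$

where $f$ is concave on $R^n$, $A$ is an $m\times n$ matrix, and $\Omega=\{x: Ax\le b\}$ is nonempty and bounded. Kalantari [1985] proved that any $k$ vertices of $\Omega$ can be made strong (that is, strict) local minima of a differentiable concave function, whose values there are prescribed to within $\varepsilon$. His function is a sum of $k$ exponentials, one for each chosen vertex. As he points out, this is impractical for large $k$. A problem built in this way never has more prescribed minima than terms in its objective. His theorem also says nothing about the remaining vertices.

Exact interpolation by smooth concave functions is now well understood. Yakovlev [1994] studies convex continuations of functions given on the vertices of a polytope; see also Barotov [2024] and the concave tents of Gabl [2024]. Taylor, Hendrickx and Glineur [2017] and Azagra and Mudarra [2017] characterize the values and gradients that a smooth convex function can interpolate. Removing $\varepsilon$ from Kalantari's theorem is therefore not new in itself. These general interpolants, however, are formed from the entire list of data.

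Compact constructions are known in special situations. Rosen [1983] and Kalantari and Rosen [1986] give concave quadratics with a known global minimum. The penalty $\sum x_i(1-x_i)$ of Raghavachari [1969] treats all 0–1 vertices at once. Fearnley et al. [2023] and Hollender and Zampetakis [2023] encode Boolean circuits in the stationary points of smooth functions of two variables, but these functions are not concave. We know of no earlier construction of polynomial size that prescribes exponentially many values and local minima on an arbitrary polytope.

Section 1 gives such a construction. It prescribes the value at every vertex, the exact set of local minima, and the descending edge at each other vertex. No nondegeneracy assumption is needed. Section 2 proves two limits on further improvement. Section 3 derives hard instances for every efficiently generated family of polytopes with exponentially many vertices, and gives a closed formula for test problems.

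## 1. THE CONSTRUCTION

Let $W$ be the vertex set of $\Omega$. Write $s_j(x)=b_j-a_j^Tx$ for the slacks and $I(v)=\{j:s_j(v)=0\}$ for the active set of a vertex $v$. The Euclidean norm is $|\cdot|$.

A *landscape* is a pair of maps $\beta:W\to R$ and $\pi:W\to W$ such that, for each vertex $v$, either $\pi(v)=v$, or $\pi(v)$ is adjacent to $v$ and $\beta(\pi(v))<\beta(v)$. We put $V=\{v:\pi(v)=v\}$.

A Boolean circuit *presents* the landscape if it maps the indicator vector of $I(v)$ to the indicator vector of $I(\pi(v))$ and to $\beta(v)$, written as a quotient of binary integers. Its size $S$ includes its inputs and outputs.

A *straight-line program* computes a polynomial from the variables and rational constants by addition, subtraction and multiplication. Its size is the number of operations plus the total bit length of the constants.

**THEOREM 1.** *Let $(\beta,\pi)$ be a landscape on $\Omega$. Consider the following properties of a function $f:R^n\to R$.*

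(i) *For some $c>0$, $\nabla^2f(x)\preceq-cI$ for all $x\in R^n$.*

(ii) *$f(v)=\beta(v)$ for all $v\in W$.*

(iii) *For distinct $u,v\in W$, the number $\nabla f(v)^T(u-v)$ is negative if $u=\pi(v)$ and positive otherwise.*

*Properties* (i) *and* (iii) *imply that the local minima of $(P)$ are exactly the vertices in $V$, and that all are strong. Moreover:*

(a) *Some polynomial satisfies* (i)–(iii).

*Suppose also that $A$ and $b$ are integral, with encoding length $L$, and that the landscape is presented by a given circuit of size $S$.*

(b) *For each fixed $r\ge2$, there is a $C^r$ function satisfying* (i)–(iii) *whose value, gradient and Hessian at any rational $x$ can be computed exactly in time polynomial in $L$, $S$ and the length of $x$. The computation runs the circuit at most twice.*

(c) *Given $\varepsilon=2^{-p}$ with $p$ a positive integer, one can compute, in time polynomial in $L$, $S$ and $p$, a straight-line program for a polynomial satisfying* (i), (iii) *and*
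$$\beta(v)-\varepsilon\le f(v)\le\beta(v)\qquad\text{for all }v\in W.$$

The hypothesis on $\beta$ and $V$ is necessary. A vertex and its neighbors span a relative neighborhood of that vertex in $\Omega$. Hence, for concave $f$, a vertex with no better neighbor is a local minimum. Part (a) thus characterizes the pairs $(\beta,V)$ that concave functions can realize.

The cost in (b) is also optimal up to polynomial overhead. By (iii), $\pi(v)$ is the unique minimizer of $\nabla f(v)^Tx$ over $\Omega$. One evaluation of $f$ and $\nabla f$, followed by one linear program, therefore recovers $\beta(v)$ and $\pi(v)$.

The assertion about local minima is immediate. By (i), only vertices can be local minima. By (iii), a vertex outside $V$ has a descending edge. For $v\in V$, (iii) gives $\nabla f(v)^T(x-v)\ge c'|x-v|$ on $\Omega$ for some $c'>0$, so $v$ is a strong local minimum. We prove the three parts in the order (b), (c), (a).

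### 1.1. A Maximum with Few Relevant Terms

Choose an integer $\Delta\ge2$ such that:

- $\sum_j\|a_j\|_1\le\Delta$;
- $|x|\le\Delta$ and $\sum_js_j(x)\le\Delta$ for $x\in\Omega$;
- $s_j(v)\ge1/\Delta$ for $v\in W$ and $j\notin I(v)$;
- every $x\notin\Omega$ is within max-norm distance $\Delta\max_j(-s_j(x))$ of $\Omega$.

The last condition is the error bound of Hoffman [1952]. For integral data, the standard subdeterminant estimates allow $\Delta=2^{\mathrm{poly}(L)}$, with no knowledge of the vertices (Schrijver [1986], Chapter 10).

For a face $F$, let $\sigma_F$ be the sum of the slacks that vanish on $F$. Suppose $y=\sum_{u\in W}\alpha_uu$ is a convex combination, and let $\alpha(F)$ be the total weight of the vertices of $F$. Then

$$(1-\alpha(F))/\Delta\ \le\ \sigma_F(y)\ \le\ (1-\alpha(F))\Delta. \tag{1}$$

Choose $N\ge1$, $D$ and $\Gamma$ so that $2\le D-N\beta(v)\le\Gamma$ on $W$, and $N(\beta(v)-\beta(\pi(v)))\ge5$ for $v\notin V$. For a circuit of size $S$ we may take $N=5\cdot4^S$, $D=2^SN+2$ and $\Gamma=2D$. Put

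$$\lambda=1/(8\Delta^4),\qquad \gamma(v)=D-N\beta(v)-\lambda|v|^2 .$$

Then $1\le\gamma\le\Gamma$, and $\gamma(\pi(v))\ge\gamma(v)+4$ for $v\notin V$. Define, in this order,

$$C=2\Gamma\Delta,\quad \tau=\frac1{2C\Delta},\quad K=\frac{(\Gamma+2)\Delta}{\tau},\quad \Lambda=(K+1)\Delta,\quad M=(4\Gamma+9)\Lambda\Delta .$$

Let $e(v)$ be the face $[v,\pi(v)]$, which is a vertex or an edge. Let $\mathcal A$ be the indexed family of affine functions consisting of $0$, the $m$ functions $-Ms_j$, and, for each vertex $v$,

$$\ell_v=\gamma(v)+\sigma_v/\Delta-K\sigma_{e(v)},\qquad \kappa_v=\gamma(v)-1-C\sigma_v .$$

The function $\ell_v$ will determine the value and slope at $v$. Exponentially many edges $e(v)$ may end at one degenerate vertex $w$. The purpose of $\kappa_w$ is to hide the corresponding functions $\ell_v$ near $w$. Write $G_0=\max_{q\in\mathcal A}q$.

**LEMMA 1.** *At a vertex $v$, the value $\ell_v(v)=\gamma(v)$ exceeds that of every other member of $\mathcal A$ by at least 1. For each $x\in R^n$ there is a set $U$ of at most two vertices such that*

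$$\ell_v(x),\ \kappa_v(x)\ \le\ G_0(x)-\tfrac12\qquad\text{for all }v\notin U. \tag{2}$$

*For integral $A,b$ and rational $x$, such a set can be found in time polynomial in $L$, $S$ and the length of $x$, without running the circuit.*

*Proof.* Let $y=\sum\alpha_uu\in\Omega$. By (1), we always have $\ell_v(y)\le\gamma(v)+1$, and

$$\ell_v(y)\le-1\ \text{ if }\alpha(e(v))\le1-\tau,\qquad\quad \kappa_v(y)\le-1\ \text{ if }\alpha_v\le\tfrac13 . \tag{3}$$

Take $y=v$ first. The functions $0$, $-Ms_j$ and $\kappa_v$ are at most $\gamma(v)-1$ there. For $u\ne v$, (3) applies to $\kappa_u$. It also applies to $\ell_u$ unless $\pi(u)=v$, in which case $\ell_u(v)\le\gamma(u)+1\le\gamma(v)-3$. This proves the first assertion.

For general $y\in\Omega$, let $U$ consist of two vertices of largest weight, or of the only vertex of positive weight if there is just one. Let $v\notin U$. Then $\alpha_v\le1/3$, so $\kappa_v(y)\le-1$. Also $\ell_v(y)\le-1$ unless $\alpha(e(v))>1-\tau$.

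In that remaining case, $w=\pi(v)$ differs from $v$. We claim that $\alpha_v<\tau$. Indeed, if $\alpha_v>0$, then $U$ contains a vertex outside $e(v)$, whose weight is at least $\alpha_v$ and less than $\tau$. It follows that $\alpha_w>1-2\tau$, and (1) gives

$$\kappa_w(y)\ge\gamma(w)-1-2\tau C\Delta=\gamma(w)-2\ge\gamma(v)+2\ge\ell_v(y)+1 .$$

Thus, at $y$, each $\ell_v$ and $\kappa_v$ with $v\notin U$ lies at least 1 below $0$ or below some $\kappa_w$.

Now let $x\in R^n$. Let $y$ be a nearest point of $\Omega$ in the max-norm, at distance $d$. All the $\ell_v$ and $\kappa_v$ are $\Lambda$-Lipschitz in this norm. If $d\le1/(4\Lambda)$, the set $U$ chosen for $y$ therefore satisfies (2). If $d>1/(4\Lambda)$, then all $\ell_v(x)$ and $\kappa_v(x)$ are at most $\Gamma+1+\Lambda d$, whereas for some $j$,

$$-Ms_j(x)\ge Md/\Delta\ge\Gamma+2+\Lambda d .$$

In this case $U=\emptyset$ satisfies (2).

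Linear programming finds $y$, and a representation of $y$ by at most $n+1$ vertices, in polynomial time (Schrijver [1986], Chapter 14). ∎

*Proof of Theorem 1(b).* We may assume $r\ge3$. We smooth $G_0$ by a regularized maximum (compare Demailly [2012], Lemma I.5.18). Let $\xi_q$, $q\in\mathcal A$, be independent random variables with density proportional to $(1-64t^2)^r$ on $[-1/8,1/8]$. Their distribution function $\Phi$ is of class $C^r$ and is piecewise polynomial with rational coefficients. Define

$$G(x)=\mathrm E\max_{q\in\mathcal A}\,(q(x)+\xi_q).$$

This function is convex, and $|G-G_0|\le1/8$.

A member of $\mathcal A$ lying more than $1/4$ below $G_0(x)$ never attains the random maximum. By Lemma 1, $G=\ell_v$ near each vertex $v$.

Fix any point $x_0$ and put $t_0=G_0(x_0)$. Let $\mathcal A_0$ consist of $0$, the functions $-Ms_j$, and the functions $\ell_u,\kappa_u$ with $u$ in the set $U$ for $x_0$. It has at most $m+5$ members, and for $x$ near $x_0$,

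$$G(x)=t_0+1-\int_{t_0-1}^{t_0+1}\ \prod_{q\in\mathcal A_0}\Phi(t-q(x))\,dt. \tag{4}$$

Hence $G$ is $C^r$. Its partial derivatives of orders 1 to 3 are $O(((m+5)M\Delta)^3)$ on all of $R^n$, with a constant depending only on $r$.

Two runs of the circuit determine $\mathcal A_0$, and hence $t_0$. At a rational $x_0$, the integrand in (4) and its $x$-derivatives are piecewise polynomials in $t$, with $O(m)$ rational breakpoints and degree $O(m)$. They can be integrated exactly in polynomial time.

Now put

$$f_0(x)=\bigl(D-G(x)-\lambda|x|^2\bigr)/N .$$

Then $f_0(v)=\beta(v)$ on $W$ and $\nabla^2f_0\preceq-(2\lambda/N)I$. For distinct vertices $u,v$,

$$-N\,\nabla f_0(v)^T(u-v)=\ell_v(u)-\gamma(v)+2\lambda v^T(u-v).$$

The last term has absolute value at most $4\lambda\Delta^2=1/(2\Delta^2)$. If $u=\pi(v)$, then $\ell_v(u)-\gamma(v)=\sigma_v(u)/\Delta\ge1/\Delta^2$. Otherwise $\ell_v(u)-\gamma(v)\le-2$ by (3). Thus (iii) holds, with the margin

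$$|\nabla f_0(v)^T(u-v)|\ge1/(2N\Delta^2). \tag{5}$$

This proves (b). ∎

Apart from the running time, this construction of $f_0$ is valid for arbitrary real data.

### 1.2. Passing to a Polynomial

To preserve concavity we must approximate second derivatives, and the cost must be polynomial in the dimension. The next lemma does this. It is a $C^2$ version, uniform in the dimension, of the approximation of feasible real functions by arithmetic circuits due to Hoover [1990]. Local Taylor polynomials, digit extraction and approximate partitions of unity are familiar in neural network approximation (Yarotsky [2017], Lu et al. [2021], Gühring and Raslan [2021]). The use of about $n$ diagonally shifted grids appears in Chan [1998].

Write $\|g\|_{2,Q}$ for the largest absolute value on $Q$ of a partial derivative of $g$ of order at most 2, including $g$ itself.

**LEMMA 2.** *Fix a polynomial-time algorithm. Suppose that, given a certain string of length $T\ge n$ and any rational $x$, it returns the value, gradient and Hessian at $x$ of a $C^3$ function $g:R^n\to R$. Suppose also that the partial derivatives of $g$ of orders 0 to 3 are bounded by $2^T$ on $[0,2]^n$. Then one can compute from the string, in time polynomial in $T$ and $p$, a straight-line program for a polynomial $P$ with*
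$$\|P-g\|_{2,Q}\le2^{-p},\qquad Q=[1/4,3/4]^n.$$

*Proof.* We use Markov's inequality: if a polynomial of degree at most $d$ is bounded by $B$ on an interval of length $\rho$, then its derivative is bounded there by $2d^2B/\rho$. On a box we apply it one coordinate at a time.

Let $\varphi(z)=3z^2-2z^3$, and let $\varphi_\nu$ be its $\nu$-fold iterate, of degree $3^\nu$. The map $\varphi$ preserves $[0,1]$, is symmetric about $(1/2,1/2)$, and moves points away from $1/2$. It multiplies $|z-1/2|$ by at least $5/4$ while this distance is at most $1/3$. Also $3\varphi(z)\le(3z)^2$. Therefore, for $0<\delta,\eta\le1/4$, some $\nu=O(\log(1/\delta)+\log\log(1/\eta))$ gives

$$\varphi_\nu\le\eta\ \text{ on }[0,\tfrac12-\delta],\qquad \varphi_\nu\ge1-\eta\ \text{ on }[\tfrac12+\delta,1]. \tag{6}$$

*Step 1: Grids.* Let $h=2^{-k}$, with $k\ge3$ to be chosen, and let $\rho=h/(2n+2)$. Call a quantity *moderate* if it is at most $2^{\mathrm{poly}(T,k)}$. For $t=0,\dots,n$ put

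$$y_{ti}=x_i-th/(n+1),\qquad d_t(x)=\min_i\operatorname{dist}(y_{ti},hZ).$$

For each coordinate $i$, at most one $t$ has $\operatorname{dist}(y_{ti},hZ)<\rho$. Hence every $x$ has $d_t(x)\ge\rho$ for some $t$. On $Q'=[1/8,7/8]^n$, all the $y_{ti}$ lie in $[0,1]$.

*Step 2: Local approximations.* For each $t$ we construct a polynomial $R_t$, with a program of size $\mathrm{poly}(T,k)$, such that $\|R_t\|_{2,Q}$ is moderate and

$$|\partial^\alpha(R_t-g)(x)|=O(n^32^Th^{3-|\alpha|})\quad\text{for }|\alpha|\le2,\ x\in Q,\ d_t(x)\ge\rho/4. \tag{7}$$

The first $k$ binary digits of $y_{t1},\dots,y_{tn}$ identify a cell of the $t$-th grid. From the given algorithm, build a NAND circuit of size $S'=\mathrm{poly}(T,k)$ that maps these digits to the coefficients of the quadratic Taylor polynomial of $g$ at the center of that cell. Each coefficient is output as the difference of two binary fixed-point numbers. The rounding is fine enough to change the Taylor polynomial by at most $h^3$ in $\|\cdot\|_{2,Q'}$.

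Approximate the digits of $z_0=y_{ti}$ by

$$\omega_l=\varphi_\nu(z_{l-1}),\qquad z_l=2z_{l-1}-\omega_l,\qquad l=1,\dots,k.$$

All these numbers stay in $[0,1]$. Indeed, $0\le\varphi_\nu(z)\le z$ for $z\le1/2$, and $z\le\varphi_\nu(z)\le1$ for $z\ge1/2$.

Take $\delta=\rho/16$ and $\eta\le2^{-k}\delta$ in (6). If $\operatorname{dist}(y_{ti},hZ)\ge\rho/8$, the first $k$ remainders in the exact binary expansion (beginning with $z_0$) stay at least $\rho/8$ away from $1/2$. By induction, $\omega_l$ is then within $\eta$ of the true digit, and $z_l$ is within $(2^l-1)\eta$ of the true remainder.

Feed the $\omega_l$ into the circuit, replacing each gate by $1-ab$. This operation preserves $[0,1]$ and at most doubles errors. Assemble the coefficients from the outputs and multiply them by their monomials in $x$. The result is $R_t$. Its degree is at most $2^{S'}3^{\nu k}+2$, and its absolute value on $Q'$ is moderate.

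Suppose $x\in Q$ and $d_t(x)\ge\rho/4$. On the cube of max-norm radius $\rho/8$ about $x$, the polynomial $R_t$ differs from one fixed rounded Taylor polynomial by at most $B_1\eta$. Here $B_1$ is moderate and independent of $\eta$.

Take $\eta=2^{-2^j}$, so that $\nu=O(k+\log n+j)$. By Markov's inequality, the derivatives of order at most 2 of this difference are bounded on the cube by

$$2^{\,\mathrm{poly}(T,k)+O(jk)-2^j}.$$

Some $j=O(\log(T+k))$ makes this bound at most $h^3$ and ensures $\eta\le 2^{-k}\delta$. Taylor's theorem now gives (7). Markov's inequality on $Q'$ gives a moderate $B\ge2^T$ with $\|R_t\|_{2,Q}\le B$ for all $t$.

*Step 3: Patching.* Put $\theta=(n+1)^{-2}$ and $c_{ti}=\sin^2(\pi y_{ti}/h)$, where in this proof $\pi$ is the usual constant. If $\operatorname{dist}(y_{ti},hZ)\ge\rho$, then $c_{ti}\ge\theta$. If this distance is at most $\rho/4$, then $c_{ti}\le\theta/4$.

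Choose $\nu'$ from (6) with $\delta=\theta/8$ and with $\eta'=h^3/B$ in place of $\eta$. The degree of $\varphi_{\nu'}$ is $(n\log(1/\eta'))^{O(1)}$, which is *polynomial* in $T$ and $k$. Define

$$\chi_t=\prod_{i=1}^n\varphi_{\nu'}\!\left(\frac{1+c_{ti}-\theta/2}{2}\right),\qquad w_t=\chi_t\prod_{s<t}(1-\chi_s),\qquad w=\prod_{t=0}^n(1-\chi_t).$$

All factors lie in $[0,1]$, and $w+\sum_tw_t=1$.

Apply Markov's inequality to $\varphi_{\nu'}$ on $[0,1]$ and on $[0,1/2-\delta]$, and to $1-\varphi_{\nu'}$ on $[1/2+\delta,1]$. The chain and product rules then give $E=\mathrm{poly}(T,k)$ such that, on $Q$ and for $|\alpha|\le2$,

$$\begin{aligned}
|\partial^\alpha w_t|&\le Eh^{-|\alpha|} &&\text{everywhere},\\
|\partial^\alpha w_t|&\le\eta'Eh^{-|\alpha|} &&\text{where }d_t<\rho/4,\\
|\partial^\alpha w|&\le\eta'Eh^{-|\alpha|} &&\text{everywhere}.
\end{aligned}$$

The last line uses the factor $1-\chi_t$ for an index with $d_t\ge\rho$, which exists by Step 1.

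Let $P^*=\sum_tw_tR_t$, so that

$$P^*-g=\sum_tw_t(R_t-g)-wg .$$

Differentiate at most twice at a point $x\in Q$. By (7), a term with $d_t(x)\ge\rho/4$ contributes $O(En^32^Th)$. Every other term contributes $O(\eta'Eh^{-2}B)=O(Eh)$. Hence

$$\|P^*-g\|_{2,Q}\le\mathrm{poly}(T,k)\,2^{T-k},$$

which is at most $2^{-p-1}$ for some $k=O(T+p)$.

*Step 4: Removing the sines.* Let $u_{ti}=\cos(\pi y_{ti})$. Then $c_{ti}=1-\tilde u^2$, where $\tilde u$ is obtained from $u_{ti}$ by $k$ iterations of $u\mapsto2u^2-1$. Thus $P^*(x)=H(x,u(x))$ for a polynomial $H$ with a program of polynomial size.

The degree of $H$ is moderate, and so is its absolute value on $Q'\times[-1,1]^{n(n+1)}$. By Markov's inequality, its derivatives up to order 3 are moderate on this box.

For $x\in Q$ we have $|u_{ti}|\le\cos(\pi/8)<1$. Replace $\cos(\pi y)$ by a Taylor polynomial with rounded rational coefficients. Polynomially many terms and bits keep the arguments of $H$ in the box and change $P^*$ by at most $2^{-p-1}$ in $\|\cdot\|_{2,Q}$. This gives $P$. ∎

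A perturbation of high degree extends concavity from a ball to the whole space. Lasserre and Netzer [2007] use such perturbations for sums of squares.

**LEMMA 3.** *Let $P$ be a polynomial of degree at most $d\ge1$, whose coefficients have absolute sum at most $B\ge1$. Suppose $\nabla^2P\preceq-cI$ for $|x|\le4\Delta$, where $0<c\le1$. If the integer $J$ satisfies*

$$2J\ge d+2+\log_2\bigl(4nd^2B\Delta^2(2\Delta)^d\bigr),$$

*then $f=P-(|x|^2/(4\Delta^2))^J$ has $\nabla^2f\preceq-cI$ on $R^n$. On $\Omega$, both $|f-P|$ and $|\nabla f-\nabla P|$ are at most $J4^{-J}$.*

*Proof.* Put $z=|x|/(2\Delta)$. The Hessian of $z^{2J}$ is at least $(J/(2\Delta^2))z^{2J-2}I$. In particular it is positive semidefinite, which settles the case $z\le2$. For $z\ge2$, the choice of $J$ gives

$$\|\nabla^2P(x)\|+c\le2nd^2B(2\Delta z)^d\le z^{2J-2}/(2\Delta^2).$$

The estimates on $\Omega$ follow from $z\le1/2$. ∎

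*Proof of Theorem 1(c).* Apply Lemma 2 to $f_0$, with $r=3$, after the affine change of variables taking $Q$ to $[-4\Delta,4\Delta]^n$. Its hypotheses hold with $T=\mathrm{poly}(L,S)$ by the proof of (b).

In polynomial time we obtain a program for a polynomial $P$ such that, on this cube,

$$\nabla^2P\preceq-(\lambda/N)I,\qquad |P-f_0|\le\varepsilon/4,\qquad |\nabla P-\nabla f_0|\le1/(16N\Delta^3).$$

If the program has size $T'$, then Lemma 3 applies with $d=2^{T'}$ and $B=2^{2^{T'}}$. Choose $J$ to be a power of two that satisfies the condition of that lemma and also

$$J4^{-J}\le\min\{\varepsilon/4,\ 1/(16N\Delta^3)\}.$$

We can do so with $\log_2J$ polynomially bounded, and the $J$-th power costs $\log_2J$ squarings.

The resulting polynomial satisfies (i). Each number $\nabla f_0(v)^T(u-v)$ has changed by at most $1/(4N\Delta^2)$, so (iii) follows from (5). The values have changed by at most $\varepsilon/2$. Subtracting $\varepsilon/2$ completes the proof. ∎

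On $\Omega$, every intermediate value of this program is at most $2^{\mathrm{poly}(L,S,p)}$ in absolute value. Fixed-point arithmetic therefore evaluates $f$ on $\Omega$ in time polynomial in $L$, $S$, $p$ and the number of digits required.

*Proof of Theorem 1(a).* Fix $\pi$. Let $O\subset R^W$ be the open set of all $\beta'$ for which $(\beta',\pi)$ is a landscape. The polynomials satisfying (i) and (iii) form a convex set, so their vectors of vertex values form a convex set $Y\subset R^W$.

For $\beta'\in O$, construct $f_0$ as in Section 1.1. By the Weierstrass theorem for derivatives, polynomials approximate $f_0$ arbitrarily well in $C^2$ on $[-4\Delta,4\Delta]^n$. Lemma 3 and (5) then show that $\beta'$ lies in the closure of $Y$.

A convex set in finite dimension has the same interior as its closure. Hence $O\subset Y$, and in particular $\beta\in Y$. ∎

### 1.3. Values Prescribed Only at the Minima

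We now recover Kalantari's setting.

**COROLLARY 1.** *Let $V$ be any nonempty set of vertices, and let $\beta:V\to R$ be arbitrary. There is a strongly concave polynomial equal to $\beta$ on $V$ whose local minima on $\Omega$ are exactly $V$, all of them strong.*

*Suppose also that $A,b$ are integral, that a given circuit of size $S$ recognizes $V$ and computes $\beta$ on it from active sets, and that one member $v_0\in V$ is given. Then a program for such a polynomial, with values in $[\beta(v)-2^{-p},\beta(v)]$ on $V$, can be computed in time polynomial in $L$, $S$ and $p$.*

*Proof.* Fix $v_0\in V$ and an upper bound $\beta^*$ for $\beta$ on $V$. In the circuit case take $\beta^*=2^S$. Let $\pi$ fix $V$. For $u\notin V$, put $\beta(u)=\beta^*+\sigma_{v_0}(u)$, and let $\pi(u)$ be a neighbor of $u$ at which $\sigma_{v_0}$ is smaller. This defines a landscape.

To find $\pi(u)$, minimize the linear part of $\sigma_{v_0}$ over the polytope

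$$\Bigl\{d:\ a_j^Td\le0\ \ (j\in I(u)),\ \ \textstyle\sum_{j\in I(u)}a_j^Td=-1\Bigr\},$$

whose vertices are the edge directions at $u$. Follow an optimal edge to its other end. This takes polynomial time even if $u$ is degenerate. A circuit presenting the landscape can therefore be built in polynomial time, and Theorem 1 applies. ∎

## 2. LIMITS OF THE CONSTRUCTION

Theorem 1(c) describes its polynomial by a program and allows a tolerance. We show that the degree cannot be kept polynomial and that the tolerance cannot be removed.

**PROPOSITION 1.** *For $0<\delta\le1/10$, let $\Omega_\delta$ be the 12-gon with vertices*
$$(\pm1,\pm(1-3\delta)),\qquad(\pm(1-\delta),\pm(1-\delta)),\qquad(\pm(1-3\delta),\pm1).$$
*If every vertex is a strong local minimum of a concave polynomial $f$ on $\Omega_\delta$, then $\deg f\ge c\,\delta^{-1/4}$, where $c>0$ is an absolute constant.*

*Proof.* Let $d=\deg f$, and let $\omega>0$ be the difference between the maximum and minimum of $f$ on $\Omega_\delta$. On a convex body of width at least 1, a polynomial of degree at most $d$ bounded by $B$ has gradient at most $4d^2B$ (Wilhelmsen [1974]). Thus $\|\nabla^2f\|=O(d^4\omega)$ on $\Omega_\delta$. The gradients at the three vertices near any corner of the square $[-1,1]^2$ consequently differ by at most some $e=O(\delta d^4\omega)$.

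Let $(p,q)$ be the gradient at $(1,1-3\delta)$. The edge directions there are $(0,-1)$ and $(-1,2)$. Local minimality gives $p\le2q\le0$, so $|p|\ge2|q|$. Similarly, the gradient $(p',q')$ at $(1-3\delta,1)$ satisfies $|q'|\ge2|p'|$. Hence

$$|p|\le|p'|+e\le|q'|/2+e\le|q|/2+3e/2\le|p|/4+3e/2,$$

so $|p|\le2e$. By symmetry, the gradient is $O(e)$ at every vertex.

The tangent plane at a globally minimizing vertex lies above $f$. Therefore $\omega=O(e)=O(\delta d^4\omega)$, which proves the claim. ∎

With $\delta=2^{-t}$ we have $L=O(t)$. So the degree must be exponential in $L$, even in the plane.

**PROPOSITION 2.** *Let*
$$\Omega=\{(z,y)\in[0,1]^n\times R:\ 0\le y\le q(z)\},\qquad q(z)=1+\textstyle\sum_{i=1}^n2^{i-1}z_i.$$
*Let $\pi$ be the identity. Let $\beta=0$ at the vertices with $y=0$, and $\beta=1$ at the others. This landscape has a circuit of size $O(n)$, but every straight-line program whose polynomial equals $\beta$ on $W$ has size at least $c\,2^n$, where $c>0$ is an absolute constant.*

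*Proof.* The value $\beta$ is the indicator that the constraint $y\le q(z)$ is active, which gives the circuit.

Let $D$ be the product of the denominators of the constants in the program. The coefficients of its polynomial $f$ lie in $Z[1/D]$. For every $z\in\{0,1\}^n$,

$$1=f(z,q(z))-f(z,0)\in q(z)\,Z[1/D].$$

As $q(z)$ ranges over $1,\dots,2^n$, it follows that every prime up to $2^n$ divides $D$. Chebyshev's bound on the product of these primes gives $\log_2D\ge c\,2^n$. ∎

## 3. HARD INSTANCES AND TEST PROBLEMS

Kalantari observed that an algorithm might have to examine every vertex. An objective written with one term per vertex cannot turn this into a lower bound exceeding the input length. Theorem 1(c) can, under a standard complexity assumption, and it does so without any freedom to design the polytopes.

The randomized strong exponential time hypothesis (compare Impagliazzo and Paturi [2001]) implies that, for every $c>0$, no randomized algorithm decides satisfiability of CNF formulas in $\nu$ variables in time $2^{(1-c)\nu}$ times a polynomial in the formula length.

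**COROLLARY 2.** *Let $\Omega_1,\Omega_2,\dots$ be any polytopes such that $\Omega_t$ has at least $2^t$ vertices and an integral description computable in time polynomial in $t$. Consider the following problem. The input is $t$ and a straight-line program for a strongly concave polynomial $f$ that has every vertex of $\Omega_t$ as a strong local minimum. The task is to approximate $\min_{\Omega_t}f$ to within $1/4$.*

*This problem is NP-hard under randomized reductions. Under the randomized strong exponential time hypothesis, it cannot be solved in time $2^{(1-c)t}$ times a polynomial in $t$ and the program size, for any $c>0$.*

*Proof.* Given a formula in $\nu$ variables, put $t=\nu+4$, and let $\Omega_t$ have $m$ constraints. In the manner of Valiant and Vazirani [1986], choose a uniformly random affine map from $GF(2)^m$ to $GF(2)^\nu$. Let $\pi$ be the identity. Put $\beta(v)=-1$ if the image of the indicator vector of $I(v)$ satisfies the formula, and $\beta(v)=0$ otherwise. Apply Theorem 1(c) with $\varepsilon=1/8$.

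If the formula is unsatisfiable, the minimum is at least $-1/8$. Otherwise, fix a satisfying assignment. The images of distinct vertices are uniform and pairwise independent. The number of vertices mapped to this assignment therefore has mean at least 16 and variance at most its mean. By Chebyshev's inequality, it is positive with probability at least $15/16$. In that event the minimum is at most $-1$. The reduction takes polynomial time, and both assertions follow. ∎

The programs of Theorem 1(c) are too large for routine experiments. When individual values need not be prescribed, a determinant collects exponentially many terms of Kalantari's type into one formula. We propose the following scheme for integral $A$.

*Step 1.* Choose a vertex $v_0$, and a lower bound $\delta>0$ for the nonzero slacks at vertices. If $b$ and all vertices are integral, $\delta=1$ will do.

*Step 2.* Compute $D_0=\det(A^TA)$ and choose $\mu\ge\delta^{-1}\ln(4D_0)$.

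*Step 3.* Define

$$f(x)=-\det\Bigl(\sum_{j=1}^me^{-\mu s_j(x)}a_ja_j^T\Bigr)-2D_0\,e^{-\mu\sigma_{v_0}(x)}. \tag{8}$$

An evaluation takes $O(mn^2)$ arithmetic operations and $m+1$ exponentials.

**PROPOSITION 3.** *The function* (8) *is concave on $R^n$. Every vertex of $\Omega$ is a strong local minimum, and $v_0$ is the unique global minimum.*

*Proof.* For an index set $B$, write $\sigma_B=\sum_{j\in B}s_j$. By the Cauchy–Binet formula,

$$f=-\sum_Bw_Be^{-\mu\sigma_B}.$$

The sum has one term of weight $\det(A_B)^2\ge1$ for each set $B$ of $n$ independent rows, and these weights total $D_0$. It has one further term, for $B=I(v_0)$, of weight $2D_0$. Thus $f$ is concave.

For distinct vertices $u,v$,

$$\nabla f(v)^T(u-v)=\mu\sum_Bw_Be^{-\mu\sigma_B(v)}\bigl(\sigma_B(u)-\sigma_B(v)\bigr).$$

At least one $B$ is contained in $I(v)$. Each such $B$ determines $v$, so $\sigma_B(v)=0$ and $\sigma_B(u)\ge\delta$. Every other $B$ has $\sigma_B(v)\ge\delta$ and $\sigma_B(u)\ge0$. Since $te^{-\mu t}$ decreases for $t\ge\delta$, we obtain

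$$\nabla f(v)^T(u-v)\ge\mu\delta\,(1-3D_0e^{-\mu\delta})\ge\mu\delta/4>0 .$$

Hence $v$ is a strong local minimum. Finally, $f(v_0)\le-2D_0$, whereas $f(v)\ge-D_0-1/2>-2D_0$ at every other vertex. By concavity, $v_0$ is the unique global minimum. ∎

The vertex $v_0$ can be read from (8), so these problems are meant for solvers that use only values and derivatives. We make no claim about their numerical conditioning.

## 4. CONCLUSION

Values at the vertices of a polytope, together with a set of vertices designated as the local minima, can be realized by a concave function exactly when each remaining vertex has a better neighbor. In that case a strongly concave polynomial realizes them. For integral constraints and a landscape presented by a circuit, the construction takes polynomial time, regardless of the number of vertices or minima. It gives exact values with a $C^r$ function, or values within $2^{-p}$ with a polynomial described by a straight-line program. For polynomials, exponential degree and a nonzero tolerance are both unavoidable in general if the program is to remain of polynomial size.
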